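\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\alg}{Cool-D$^2$P}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\rms}[1]{\left\|#1\right\|_{\E}}

\newtheorem{Thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{Rem}{Remark}
\newtheorem{Cor}{Corollary}
\newtheorem{Pro}{Proposition}

\title{Cool-D$^2$P: An Optimal Noise Schedule for Differentially Private\\ Decentralized Learning with Matching Utility Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lowering the privacy noise during training improves the accuracy of differentially private decentralized learning in experiments. Yet for a fixed clipping bound, the available utility guarantee is minimized by constant noise. In this paper, we determine up to universal constants how much a noise schedule can gain. Suppose that $n$ nodes hold $J$ records each, gradients in $\mathbb{R}^d$ are bounded by $C$, and the privacy budget is $\mu$. Let $\alpha=2C\sqrt d/(\sqrt nJ\mu)$. For objectives with curvature in $[-\ell,L]$ and initial gap $\Delta$, the best worst-case squared gradient norm over all predefined schedules of noise levels and step sizes at most $1/L$ is
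\[
\Theta\big(\alpha\sqrt{\ell\Delta}+\alpha^2\log^2(L\Delta/\alpha^2)\big)
\]
in high dimension. Our method, termed {\alg}, attains this rate at the last iterate of every node over time-varying directed networks. Its final phase makes the per-step budget inversely proportional to the remaining time. With constant noise and a constant step size, the error is $\Omega(\alpha\sqrt{L\Delta})$ even for convex objectives and arbitrary post-processing, and exponential noise decay improves the last iterate by at most a logarithmic factor. Scheduling therefore replaces the largest curvature by the most negative one. For convex objectives it improves the network scaling from $1/\sqrt n$ to nearly $1/n$, within one logarithm of a lower bound for all private protocols.
\end{abstract}

\section{Introduction}
In decentralized learning, $n$ nodes exchange messages with their neighbors in order to solve
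\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1J\sum_{j=1}^J f_i(x;j),
\end{equation}
where $f_i(x;j)$ is the loss of record $j$ at node $i$. To protect its records, each node clips its gradients and adds Gaussian noise. A total privacy budget then has to be divided among the iterations.

Zhu \textit{et al.}~\cite{zhu} proposed Dyn-D$^2$P, which lets the per-step budget grow exponentially while the clipping bound decays. The growing budget alone has a large effect in their experiments. On Cifar-10 with $\epsilon=0.3$, it raises the accuracy from $46\%$ to $64\%$. Their theorem, which gives a rate of order $1/(\sqrt nJ\mu)$, does not account for this. With a fixed clipping bound, the noise levels $\sigma_k$ enter it through the product $\sum_k\sigma_k^{-2}\cdot\sum_k\sigma_k^2$, which is smallest when $\sigma_k$ is constant. This leaves the question behind their work open:
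\textit{How much accuracy can be gained by varying the noise under a fixed privacy budget, and which schedule gains the most?}

We answer both parts. Let $L$ and $\ell$ bound the positive and the negative curvature of $f$, let $\Delta$ bound the initial gap, and define
\begin{equation}\label{alpha}
\alpha\triangleq\frac{2C\sqrt d}{\sqrt nJ\mu},\qquad M\triangleq\frac{L\Delta}{\alpha^2}.
\end{equation}
Thus $\alpha$ is the error of one network-averaged gradient on which the entire budget is spent. Our contributions, summarized in Table~\ref{tab}, are as follows.
\begin{itemize}
\item We propose {\alg}, which runs noisy gradient descent with Push-Sum averaging and ends with a short cooling phase. The last iterate of each node has expected squared gradient norm $\mathcal O(\alpha\sqrt{\ell\Delta}+\alpha^2\log^2M)$ (Theorem~\ref{upper}). The smoothness $L$ appears only in a logarithm, and the network affects only the running time.
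\item We prove that no predefined schedule of noise levels, step sizes and stopping time does better by more than a constant factor (Theorem~\ref{lower}). Both terms are necessary, including the square on the logarithm. When $\ell=L$, dynamic noise cannot improve the worst-case rate at all.
\item We show that the usual schedules miss the gain (Theorem~\ref{separation}). On convex objectives, constant noise has error $\Omega(\alpha\sqrt{L\Delta})$ however the iterates are averaged or otherwise processed. Exponential decay is no better at the last iterate, up to a factor $\sqrt{\log M}$.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Method & Output & Objectives & Worst-case $\E\norm{\nabla f}^2$\\
\midrule
Constant noise, constant step & arbitrary & convex & $\Omega(\alpha\sqrt{L\Delta})$\\
Exponential noise decay, constant step & last iterate & convex & $\Omega(\alpha\sqrt{L\Delta/\log M})$\\
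\textbf{Best schedule ({\alg})} & last iterate & curvature in $[-\ell,L]$ & $\Theta(\alpha\sqrt{\ell\Delta}+\alpha^2\log^2M)$\\
Any private protocol & arbitrary & convex & $\Omega(\alpha^2\log M)$\\
\bottomrule
\end{tabular}
\caption{The results of this paper. The lower bounds hold in the regimes stated in Section~\ref{theory}.}
\label{tab}
\end{table}

\section{Preliminary and Related Work}
\textbf{Differential privacy.} We use Gaussian differential privacy (GDP) and require it of all messages together. In a \emph{protocol}, each message is computed from the sender's records, its own randomness, public randomness and earlier messages.

\begin{Def}[$\mu$-GDP~\cite{dong}]
A protocol is $\mu$-GDP if, for any two datasets that differ in one record of one node, testing between the two laws of the complete transcript is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.
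\end{Def}

\begin{Pro}[Properties of GDP~\cite{dong}]\label{gdp}
Adding $\mathcal N(0,\sigma^2\mathbb I_d)$ to a query of $l_2$ sensitivity $S$ is $(S/\sigma)$-GDP. An adaptive composition of $\mu_k$-GDP mechanisms is $(\sum_k\mu_k^2)^{1/2}$-GDP. On datasets that differ in $j$ records, the outputs of a $\mu$-GDP mechanism have Kullback--Leibler divergence at most $j^2\mu^2/2$.
\end{Pro}

\textbf{Learning with dynamic noise.} Du \textit{et al.}~\cite{du} introduced the exponential schedules that Zhu \textit{et al.}~\cite{zhu} brought to directed networks. Hong \textit{et al.}~\cite{hong} derive exponential decay by optimizing an upper bound under the Polyak--\L ojasiewicz condition. Menart \textit{et al.}~\cite{menart} scale the noise with a private estimate of the gradient norm, and Biccari and Song~\cite{biccari} treat budget allocation as a control problem. We know of no earlier matching upper and lower bounds over all schedules for the class studied here.

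\textbf{Making gradients small.} Allen-Zhu~\cite{allenzhu} showed that stochastic methods find small gradients faster when the negative curvature is small. His method solves a sequence of regularized problems. Foster \textit{et al.}~\cite{foster} sharpened it for convex objectives, and Arora \textit{et al.}~\cite{arora} made it private and obtained the optimal centralized convex rate up to logarithms. The polynomial part of our upper bound is therefore within reach of those techniques. What we add is that the noise schedule alone achieves it, with a matching lower bound. When every individual loss is smooth, privatizing gradient differences gives faster non-convex rates~\cite{arora,lowy}. Those methods lie outside the scope of Theorem~\ref{lower}.

\textbf{Step-size schedules.} Drori and Shamir~\cite{drori} proved that SGD with constant or polynomially decaying steps finds small gradients slowly, even on convex quadratics. Geometric step decay is nearly optimal for least squares~\cite{ge}, and blocks that halve in length give optimal last-iterate function values for convex objectives~\cite{jain}. We use blocks of the latter kind to control gradient norms.

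\section{Algorithm Development}
\textbf{Network model.} Communication round $t$ uses a non-negative column-stochastic matrix $P^t$, where $P^t_{i,j}>0$ means that node $i$ hears node $j$. Let $P^{s:t}=P^{t-1}\cdots P^s$.

\begin{Ass}[Mixing]\label{mixing}
The entries of $P^{0:t}\mathbf 1$ are positive, and there are $\varPsi\geqslant1$ and $q\in(0,1)$ such that
\[
\left|\frac{[P^{s:t}]_{i,j}}{[P^{0:t}\mathbf 1]_i}-\frac1n\right|\leqslant\varPsi q^{t-s}\qquad\text{for all }i,j\text{ and }t>s\geqslant0.
\]
\end{Ass}
This is the standard Push-Sum estimate~\cite{nedic,assran}. It holds for every $B$-strongly connected sequence of directed graphs with self-loops whose non-zero weights are bounded away from zero.

\begin{Def}[Schedule]
A schedule is a finite sequence $(\gamma_k,\mu_k)_{k<K}$ of positive numbers with $\gamma_k\leqslant1/L$ and $\sum_k\mu_k^2\leqslant\mu^2$. It may be random, but it is independent of the data and of the noise.
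\end{Def}

Algorithm~\ref{general} runs a given schedule. Because $K$ may be random, it covers the practice of returning a random iterate, and hence the averaged criterion of~\cite{zhu}. It follows the general form of Dyn-D$^2$P with a fixed clipping bound, which isolates the effect of the noise. We allow $Q\geqslant1$ communication rounds per iteration. We also use full local gradients, for which the accounting is exact. The GDP formula for subsampled gradients is a central limit approximation~\cite{dong,tran}.

\begin{algorithm}[t]
\caption{Private decentralized learning with a schedule $(\gamma_k,\mu_k)_{k<K}$}
\label{general}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $x_i^0=z_i^0=x^0$ and $w_i^0=1$ at every node.
\FOR{$k=0,1,\dots,K-1$, at node $i$,}
\STATE Compute $g_i^k=\frac1J\sum_{j}\mathrm{Clip}(\nabla f_i(z_i^k;j);C)$, where $\mathrm{Clip}(g;C)=g\min\{1,C/\norm g\}$;
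\STATE Draw $N_i^k\sim\mathcal N(0,\sigma_k^2\mathbb I_d)$ with $\sigma_k=2C/(J\mu_k)$;
\STATE Set $x_i^{k+\frac12}=x_i^k-\gamma_k(g_i^k+N_i^k)$;
\STATE In $Q$ rounds, compute $(x_i^{k+1},w_i^{k+1})=\sum_j[P^{kQ:(k+1)Q}]_{i,j}\,(x_j^{k+\frac12},w_j^k)$;
\STATE Set $z_i^{k+1}=x_i^{k+1}/w_i^{k+1}$.
\ENDFOR
\STATE \textbf{Output:} $z_i^K$ at node $i$.
\end{algorithmic}
\end{algorithm}

{\alg} is Algorithm~\ref{general} with the following schedule. Assume $M\geqslant1$, since otherwise $x^0$ already has squared gradient norm at most $2\alpha^2$. Fix an integer $h\geqslant1$. Let $m$ be the largest integer with $2^{m-1}\leqslant\min\{L/\ell,M\}$, and set
\begin{equation}\label{parameters}
\gamma_k=\gamma=\frac1{8Lh},\qquad r=\frac{2^{m-1}}{8L},\qquad K_0=\left\lceil\frac{\sqrt{\Delta r}}{\alpha\gamma}\right\rceil .
\end{equation}

\textbf{Plateau.} Draw $k_0$ uniformly from $\{0,\dots,K_0-1\}$ and run $k_0$ iterations with $\mu_k^2=\mu^2/(2K_0)$. This phase is long enough to make progress along flat directions. It tolerates large gradients in the sharply curved ones.

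\textbf{Cooling.} For $j=1,\dots,m$, run a block of $H_j=2^{m-j}h$ iterations with
\begin{equation}\label{cooling}
\mu_k^2=\frac{\mu^2}{2mH_j}.
\end{equation}
Every block receives the same budget, and $\mu_k^2$ is within a factor of two of $\mu^2/(m(K-k+h))$. The motivation is that a direction of curvature $\lambda$ remembers the noise of about the last $1/(\gamma\lambda)$ iterations. Each scale of curvature therefore needs its own share of the budget at the matching distance from the end. An exponential schedule has only one time scale.

\section{Theoretical Analysis}\label{theory}
\begin{Pro}[Privacy guarantee]
Algorithm~\ref{general} is $\mu$-GDP for every schedule and all losses.
\end{Pro}
\begin{proof}
Condition on the schedule. All messages are functions of the vectors $g_i^k+N_i^k$. Given these vectors for earlier iterations, replacing one record changes one $g_i^k$ by at most $2C/J$. Proposition~\ref{gdp} gives the claim.
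\end{proof}

\begin{Ass}[Objectives]\label{objectives}
Each $f_i$ is $L$-smooth, and $\norm{\nabla f_i(x;j)}\leqslant C$ for all $x,i,j$. The global objective satisfies $f(x^0)-\inf f\leqslant\Delta$, and $f+\frac\ell2\norm\cdot^2$ is convex, where $0\leqslant\ell\leqslant L$.
\end{Ass}
The case $\ell=L$ is the class considered in~\cite{zhu}. The case $\ell=0$ asks for a convex $f$, although the local objectives may still be non-convex.

\begin{Thm}[Model utility]\label{upper}
Suppose that Assumptions~\ref{mixing} and~\ref{objectives} hold, that $M\geqslant1$, and that $h$ and $Q$ satisfy
\begin{equation}\label{network}
\sqrt h\geqslant\frac{n\varPsi q^Q}{1-q}\Big(\frac C\alpha+\sqrt{nmM}\Big).
\end{equation}
Then {\alg} stops after $K\leqslant8hM$ iterations, and every node $i$ satisfies
\[
\E\norm{\nabla f(z_i^K)}^2=\mathcal O\big(\alpha\sqrt{\ell\Delta}+\alpha^2m^2\big),\qquad m\leqslant1+\log_2M,
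\]
where $\mathcal O(\cdot)$ hides only a universal constant.
\end{Thm}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{Rem}[Dependence on the network]
Condition~\eqref{network} holds with $h=1$ once $Q$ is $1/(1-q)$ times a logarithmic factor. The number of iterations is then $\mathcal O(M)$, which has the same order $nJ^2\mu^2$ as in~\cite{zhu}. The condition also holds with $Q=1$ if the step size is small enough. For convex $f$, either choice gives the error $\mathcal O(C^2dm^2/(nJ^2\mu^2))$. In $n$, $J$ and $\mu$, this is the square of the rate in~\cite{zhu} up to logarithms.
\end{Rem}

Our lower bounds hold even on the complete graph, where $P^t=\frac1n\mathbf1\mathbf1^\top$ and all nodes share one iterate $x^k$. They assume
\begin{equation}\label{regime}
M\geqslant c_0,\qquad L\Delta\leqslant C^2,\qquad d\geqslant c_0\big(1+\sqrt{\ell\Delta}/\alpha\big)\log M,
\end{equation}
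where $c_0$ is a large universal constant. For convex objectives, logarithmic dimension is enough.

\begin{Thm}[Optimality among all schedules]\label{lower}
Suppose that~\eqref{regime} holds. For every schedule, there is a problem satisfying Assumption~\ref{objectives} on which Algorithm~\ref{general} over the complete graph has
\[
\E\norm{\nabla f(x^K)}^2=\Omega\big(\alpha\sqrt{\ell\Delta}+\alpha^2\log^2M\big).
\]
\end{Thm}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\begin{Rem}[Origin of the squared logarithm]
Our convex hard objective has a large block of sharply curved coordinates whose norm tracks the noise level. It also has about $\log M$ flatter coordinates. Each of these can approach its optimum only while the norm of the large block is below a threshold of its own. The budget has to be split among the thresholds, which costs one logarithm. The errors left in the flat coordinates are orthogonal and add up, which costs the other.
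\end{Rem}

\begin{Thm}[Constant and exponential schedules]\label{separation}
Suppose that~\eqref{regime} holds with $\ell=0$. Run Algorithm~\ref{general} over the complete graph with a deterministic schedule whose step size is constant.
\begin{itemize}
\item[(a)] If $\mu_k$ is constant, then for every rule that maps the transcript to a point $\hat x$, some convex problem satisfying Assumption~\ref{objectives} has $\E\norm{\nabla f(\hat x)}^2=\Omega(\alpha\sqrt{L\Delta})$.
\item[(b)] If $\mu_k=\mu_0\rho^{k/K}$ with any $\rho\geqslant1$, then some such problem has $\E\norm{\nabla f(x^K)}^2=\Omega(\alpha\sqrt{L\Delta/\log M})$.
\end{itemize}
\end{Thm}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

Part (a) shows that averaging cannot replace cooling. Under constant noise, the iterates almost never visit the small region that determines the location of the minimizer.

For convex objectives, little can be gained by abandoning gradient descent altogether.

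\begin{Pro}[All private protocols]\label{protocols}
If $M\geqslant c_0$, $L\Delta\leqslant C^2$ and $d\geqslant n\mu^2$, then for every $\mu$-GDP protocol and every $\hat x$ computed from its transcript, some convex problem satisfying Assumption~\ref{objectives} has $\E\norm{\nabla f(\hat x)}^2=\Omega(\alpha^2\log M)$.
\end{Pro}
\begin{proof}
See Appendix~\ref{appE}.
\end{proof}

The cooling argument also applies when the noise is fixed and the step size decays. This has a consequence outside privacy.

\begin{Cor}[SGD with step decay]\label{sgd}
Let $f$ be convex and $L$-smooth, with a minimizer within distance $D$ of $x^0$. Suppose that the stochastic gradients are unbiased with variance at most $\varsigma^2$, and let $0<\varepsilon\leqslant LD$. Put $m=1+\lceil\log_2(LD/\varepsilon)\rceil$ and $H=\lceil\max\{LD/\varepsilon,m\varsigma^2/\varepsilon^2\}\rceil$. Run SGD for $m$ blocks of $H$ iterations, with step size $2^{1-j}D/(\varepsilon H)$ in block $j$. Then the last iterate satisfies $\E\norm{\nabla f}^2\leqslant11\varepsilon^2$.
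\end{Cor}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

The statistical part of this iteration count is $\mathcal O(\varsigma^2\varepsilon^{-2}\log^2(LD/\varepsilon))$. The regularization methods of~\cite{allenzhu,foster} have $\log^3$ in its place, and the lower bound of~\cite{foster} has a single logarithm.

\section{Conclusion}
We determined the best worst-case stationarity that a predefined schedule can give to private decentralized gradient descent. Dynamic noise removes the polynomial cost of positive curvature and leaves the cost of negative curvature. An optimal schedule ends with a budget that is inversely proportional to the remaining time.

Our results are theoretical, and the schedule uses the bounds $\ell$, $L$ and $\Delta$. Theorem~\ref{lower} does not cover schedules that react to the iterates, step sizes above $1/L$, or clipping below $C$. It also remains open whether some other protocol can save the last logarithm on convex objectives.

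\begin{thebibliography}{99}\small
\bibitem{allenzhu} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \textit{NeurIPS}, 2018.
\bibitem{ags} L. Ambrosio, N. Gigli, and G. Savar\'e. \textit{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. In \textit{ICML}, 2023.
\bibitem{assran} M. Assran, N. Loizou, N. Ballas, and M. Rabbat. Stochastic gradient push for distributed deep learning. In \textit{ICML}, 2019.
\bibitem{biccari} U. Biccari and Y. Song. When to spend privacy: optimal allocation in private learning. arXiv:2610.39954, 2026.
\bibitem{brezis} H. Brezis. \textit{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
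\bibitem{bun} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \textit{TCC}, 2016.
\bibitem{davis} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \textit{SIAM Journal on Optimization}, 2019.
\bibitem{dong} J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. \textit{Journal of the Royal Statistical Society, Series B}, 2022.
\bibitem{drori} Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In \textit{ICML}, 2020.
\bibitem{du} J. Du \textit{et al.} Dynamic differential-privacy preserving SGD. arXiv:2111.00173, 2021.
\bibitem{foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \textit{COLT}, 2019.
\bibitem{ge} R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. In \textit{NeurIPS}, 2019.
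\bibitem{hong} J. Hong, Z. Wang, and J. Zhou. Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent. In \textit{FAccT}, 2022.
\bibitem{jain} P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. In \textit{COLT}, 2019.
\bibitem{lowy} A. Lowy, A. Ghafelebashi, and M. Razaviyayn. Private non-convex federated learning without a trusted server. In \textit{AISTATS}, 2023.
\bibitem{menart} M. Menart, E. Ullah, R. Arora, R. Bassily, and C. Guzm\'an. Differentially private non-convex optimization under the KL condition with optimal rates. arXiv:2311.13447, 2023.
\bibitem{nedic} A. Nedi\'c and A. Olshevsky. Distributed optimization over time-varying directed graphs. \textit{IEEE Transactions on Automatic Control}, 2015.
\bibitem{nesterov} Y. Nesterov. \textit{Lectures on Convex Optimization}. Springer, 2018.
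\bibitem{taylor} A. Taylor and F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. In \textit{COLT}, 2019.
\bibitem{tran} L. Tran, A. Koskela, O. R\"ais\"a, and A. Honkela. $f$-differential privacy filters: Validity and approximate solutions. arXiv:2602.06756, 2026.
\bibitem{zhu} Z. Zhu, Y. Huang, X. Wang, S. Ji, and J. Xu. Dyn-D$^2$P: Dynamic differentially private decentralized learning with provable utility guarantee. arXiv:2505.06651, 2025.
\end{thebibliography}

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

We write $\rms X=(\E\norm X^2)^{1/2}$. The averaged noise $\xi^k=\frac1n\sum_iN_i^k$ has law $\mathcal N(0,\frac{v_k}d\mathbb I_d)$, where
\begin{equation}\label{budget}
v_k=\frac{d\sigma_k^2}n=\frac{\alpha^2\mu^2}{\mu_k^2},\qquad\text{so that}\qquad\sum_k\frac1{v_k}\leqslant\frac1{\alpha^2}.
\end{equation}

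\section{Proof of Theorem~\ref{upper}}\label{appA}
\subsection{Supporting lemmas}
Let $\gamma\leqslant1/L$ and $\mathcal G(x)=x-\gamma\nabla f(x)$. Then $\mathcal G=\nabla F$ for $F=\frac12\norm\cdot^2-\gamma f$. Both $F$ and $\frac{1+\gamma\ell}2\norm\cdot^2-F$ are convex. By~\cite[Theorem 2.1.5]{nesterov}, $\mathcal G$ is $(1+\gamma\ell)$-Lipschitz and
\begin{equation}\label{cocoercive}
F(x')\geqslant F(x)+\langle\mathcal G(x),x'-x\rangle+\frac{\norm{\mathcal G(x')-\mathcal G(x)}^2}{2(1+\gamma\ell)}.
\end{equation}

The first lemma says that gradient descent inherits a small gradient from any point near its start. It is a discrete and weakly convex form of the regularizing estimate for convex gradient flows~\cite{brezis,ags}. Related potentials for gradient descent appear in~\cite{taylor}. We will apply it $m$ times in a row, so it is essential that the leading factor tends to one as $\ell T\to0$.

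\begin{Lem}\label{transfer}
Let $H\geqslant1$ and $T=\gamma H$. For all $x$ and $y$,
\[
\norm{\nabla f(\mathcal G^H(x))}^2\leqslant e^{8\ell T}\Big(\norm{\nabla f(y)}^2+\frac{\norm{x-y}^2}{T^2}\Big).
\]
\end{Lem}
\begin{proof}
Let $x_k=\mathcal G^k(x)$, $g_k=\nabla f(x_k)$, $d_k=\norm{x_k-y}$ and $G^2=e^{-2\ell T}\norm{g_H}^2$. Apply the Lipschitz bound and~\eqref{cocoercive} to the pair $x_k,x_{k+1}$. This gives
\[
\norm{g_{k+1}}\leqslant(1+\gamma\ell)\norm{g_k},\qquad
f(x_k)-f(x_{k+1})\geqslant\frac\gamma2\norm{g_k}^2+\frac{\gamma\norm{g_{k+1}}^2}{2(1+\gamma\ell)}.
\]
For $k<H$, the first inequality shows that each of the last two terms is at least $\gamma G^2/2$. Hence
\[
f(x_k)-\tfrac\gamma2\norm{g_k}^2\geqslant f(x_H)+\gamma\big(H-k-\tfrac12\big)G^2 .
\]
Weak convexity gives $\langle g_k,x_k-y\rangle\geqslant f(x_k)-f(y)-\frac\ell2d_k^2$, and therefore
\[
d_{k+1}^2\leqslant(1+\gamma\ell)d_k^2-2\gamma\big(f(x_k)-\tfrac\gamma2\norm{g_k}^2-f(y)\big).
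\]
Combining the last two displays and summing over $k<H$, we obtain
\[
d_H^2+2T\big(f(x_H)-f(y)\big)+T^2G^2\leqslant d_0^2+\ell T\max_{k\leqslant H}d_k^2 .
\]
Since $f(x_H)-f(y)\geqslant-\norm{\nabla f(y)}d_H-\frac\ell2d_H^2$, the first two terms on the left sum to at least $-T^2\norm{\nabla f(y)}^2-\ell Td_H^2$. With $Z=d_0^2+T^2\norm{\nabla f(y)}^2$, this yields $T^2G^2\leqslant Z+2\ell T\max_kd_k^2$.

Finally, $d_{k+1}\leqslant\norm{\mathcal G(x_k)-\mathcal G(y)}+\gamma\norm{\nabla f(y)}$ implies $d_k\leqslant e^{\ell T}(d_0+T\norm{\nabla f(y)})$, so $d_k^2\leqslant2e^{2\ell T}Z$. Thus $T^2G^2\leqslant(1+4\ell Te^{2\ell T})Z\leqslant e^{6\ell T}Z$.
\end{proof}

\begin{Lem}\label{deviation}
Let $x_{k+1}=\mathcal G(x_k)-\gamma(e_k+\xi_k)$, where $\rms{e_k}\leqslant\beta$, $\rms{\xi_k}^2\leqslant v$, and $\xi_k$ has mean zero given $x_0,\dots,x_k$ and $e_k$. Then, with $T=\gamma H$,
\[
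\rms{x_H-\mathcal G^H(x_0)}\leqslant e^{\ell T}\,T\big(\beta+\sqrt{v/H}\big).
\]
\end{Lem}
\begin{proof}
The numbers $\delta_k=\rms{x_k-\mathcal G^k(x_0)}$ satisfy $\delta_{k+1}^2\leqslant((1+\gamma\ell)\delta_k+\gamma\beta)^2+\gamma^2v$. For $a,b,c\geqslant0$ we have $(a+b)^2+c^2\leqslant(a+\sqrt{b^2+c^2})^2$. Induction now gives $\delta_k\leqslant(1+\gamma\ell)^k(k\gamma\beta+\gamma\sqrt{kv})$.
\end{proof}

We record some consequences of~\eqref{parameters}. With $T_0=\gamma K_0$,
\begin{equation}\label{facts}
\gamma\leqslant r,\qquad\ell r\leqslant\frac18,\qquad\frac1r\leqslant16\max\Big\{\ell,\frac{\alpha^2}\Delta\Big\},\qquad\frac{\sqrt{\Delta r}}\alpha\leqslant T_0\leqslant\frac{2\sqrt{\Delta r}}\alpha .
\end{equation}
Since $r\leqslant M/(8L)$, we also have $K_0\leqslant6hM$ and $H_1\leqslant hM$. Hence $K\leqslant8hM$ and $v_k\leqslant12mhM\alpha^2$.

Let $\bar x^k=\frac1n\sum_ix_i^k$. Clipping is inactive and the mixing matrices are column-stochastic, so
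\begin{equation}\label{average}
\bar x^{k+1}=\mathcal G(\bar x^k)-\gamma(e^k+\xi^k),\qquad e^k=\frac1n\sum_i\big(\nabla f_i(z_i^k)-\nabla f_i(\bar x^k)\big).
\end{equation}

\begin{Lem}\label{consensus}
Under~\eqref{network}, for any fixed length of the plateau, $L\rms{z_i^k-\bar x^k}\leqslant\alpha$ and $\rms{e^k}\leqslant\alpha$ for all $i$ and $k$.
\end{Lem}
\begin{proof}
All nodes start at $x^0$, so unrolling Algorithm~\ref{general} gives
\[
z_i^k-\bar x^k=-\gamma\sum_{s<k}\sum_j\Big(\frac{[P^{sQ:kQ}]_{i,j}}{w_i^k}-\frac1n\Big)(g_j^s+N_j^s).
\]
We have $\rms{g_j^s+N_j^s}\leqslant C+\sqrt{nv_s}$. Assumption~\ref{mixing} and~\eqref{network} then yield
\[
L\rms{z_i^k-\bar x^k}\leqslant\frac1{8h}\cdot\frac{n\varPsi q^Q}{1-q}\big(C+\alpha\sqrt{12nmhM}\big)\leqslant\alpha .
\]
The bound on $e^k$ follows from the smoothness of the $f_i$.
\end{proof}

\subsection{Proof of the main result}
\textbf{Plateau.} Following~\cite{davis}, we track the Moreau envelope $f_r(x)=\min_y\{f(y)+\frac1{2r}\norm{x-y}^2\}$, which satisfies $\inf f\leqslant f_r\leqslant f$. Consider a plateau of full length $K_0$. Let $y^k$ be the minimizer for $x=\bar x^k$, and let $p^k=\nabla f(y^k)=(\bar x^k-y^k)/r$.

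Smoothness gives $f(\mathcal G(y^k))\leqslant f(y^k)-\frac\gamma2\norm{p^k}^2$. By~\eqref{average}, Young's inequality and $\gamma\ell\leqslant\gamma/(8r)$,
\[
\E\norm{\bar x^{k+1}-\mathcal G(y^k)}^2\leqslant\Big(1+\frac\gamma{8r}\Big)^3r^2\,\E\norm{p^k}^2+\Big(1+\frac{8r}\gamma\Big)\gamma^2\alpha^2+\gamma^2v_k .
\]
The cube is at most $1+\gamma/(2r)$. Using $\mathcal G(y^k)$ as a candidate in the definition of $f_r(\bar x^{k+1})$, we get
\[
\E f_r(\bar x^{k+1})\leqslant\E f_r(\bar x^k)-\frac\gamma4\E\norm{p^k}^2+\frac92\gamma\alpha^2+\frac{\gamma^2v_k}{2r}.
\]
Here $v_k=2\alpha^2K_0$. Summing over $k<K_0$ and using~\eqref{facts} gives
\begin{equation}\label{plateau}
\E\norm{p^{k_0}}^2\leqslant\frac{4\Delta}{T_0}+\frac{4\alpha^2T_0}r+18\alpha^2\leqslant48\alpha\sqrt{\ell\Delta}+66\alpha^2 .
\end{equation}

\textbf{Cooling.} Let $X_0=\bar x^{k_0}$, and let $X_j$ be the average iterate after block $j$. Let $Y_j=\mathcal G^{H_j}(X_{j-1})$ be the point that block $j$ would reach without noise or consensus error. Put $T_j=\gamma H_j=2^{1-j}r$. In block $j$ we have $v_k=2mH_j\alpha^2$, so Lemmas~\ref{deviation} and~\ref{consensus} give
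\[
\rms{X_j-Y_j}\leqslant e^{1/8}T_j\big(\alpha+\alpha\sqrt{2m}\big)\leqslant3T_j\alpha\sqrt m .
\]
Let $a_j=\E\norm{\nabla f(Y_j)}^2$. Apply Lemma~\ref{transfer} first to the pair $(X_0,y^{k_0})$ and then to the pairs $(X_j,Y_j)$. We obtain
\[
a_1\leqslant2e^{8\ell T_1}\E\norm{p^{k_0}}^2,\qquad a_{j+1}\leqslant e^{8\ell T_{j+1}}\big(a_j+36m\alpha^2\big).
\]
Since $8\ell\sum_{j\geqslant1}T_j\leqslant2$, it follows that $a_m\leqslant e^2(2\E\norm{p^{k_0}}^2+36m^2\alpha^2)$. Finally, $LT_m=1/8$, so
\[
\rms{\nabla f(z_i^K)}\leqslant\sqrt{a_m}+L\rms{X_m-Y_m}+L\rms{z_i^K-X_m}\leqslant\sqrt{a_m}+2\alpha\sqrt m .
\]
Together with~\eqref{plateau}, this proves Theorem~\ref{upper}.\qed

\section{Proof of Corollary~\ref{sgd}}\label{appB}
Define $X_j$, $Y_j$ and $a_j$ as above, with $X_0=x^0$ and $T_j=2^{1-j}D/\varepsilon$. All step sizes are at most $1/L$, and $\ell=0$. Lemma~\ref{transfer}, with $y$ a minimizer, gives $a_1\leqslant\varepsilon^2$. Lemma~\ref{deviation} gives $\rms{X_j-Y_j}\leqslant T_j\varepsilon/\sqrt m$, and hence $a_{j+1}\leqslant a_j+4\varepsilon^2/m$. Since $LT_m\leqslant1$, we conclude that $\rms{\nabla f(X_m)}\leqslant(\sqrt5+1)\varepsilon$.\qed

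\section{Proof of Theorem~\ref{lower}}\label{appC}
We give every record the same loss $f$, with $\norm{\nabla f}^2\leqslant L\Delta\leqslant C^2$. Clipping is then inactive, and on the complete graph
\begin{equation}\label{dynamics}
x^{k+1}=x^k-\gamma_k\big(\nabla f(x^k)+\xi^k\big).
\end{equation}
We construct one objective for each term of the bound. Neither depends on the schedule, so we may condition on the schedule and treat it as deterministic. By translating $f$, we may also place $x^0$ wherever we wish.

Let $A(t)=\sqrt{1+t^2}$. The Hessian of $u\mapsto A(\norm u)$ lies between $0$ and $\mathbb I$, and it is at least $\mathbb I/12$ when $\norm u\leqslant2$. Fix a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The first two derivatives of $u\mapsto\phi(\norm u)$ are bounded in operator norm independently of the dimension, and they vanish unless $1<\norm u<2$.

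Below, $\eta>0$ is a small universal constant that is fixed before $c_0$. Constants in $\mathcal O(\cdot)$ do not depend on $\eta$. For a given $R>0$ we write $\psi(u)=(1+\norm u^2/R^2)^{-1}$.

\subsection{The budget needed to keep a block small}
\begin{Lem}\label{cold}
Let $u$ be a block of $d'\geqslant\max\{8,d/3\}$ coordinates of $x$. Suppose that $\norm{\nabla_uf(x)}\leqslant\lambda\norm u$ for all $x$, where $\lambda\leqslant L/7$. For $1\leqslant s\leqslant d'/8$, the function $\psi^s$ is superharmonic, and the numbers $\Lambda_k=(\E[\psi(u^k)^s])^{-1/s}$ satisfy
\begin{equation}\label{softmin}
\Lambda_{k+1}\geqslant(1-\gamma_k\lambda)^2\Lambda_k+\frac{\gamma_k^2v_k}{6R^2}.
\end{equation}
Moreover,
\begin{equation}\label{coldtime}
\lambda\sum_{k<K}\gamma_k\,\E\psi(u^k)\leqslant1+\frac{96\lambda^2R^2}{\alpha^2}.
\end{equation}
\end{Lem}
\begin{proof}
Since $2s+2\leqslant d'/2$, the Laplacian of $\psi^s$ is
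\[
-\frac{2s}{R^2}\psi^{s+1}\big(d'-(2s+2)(1-\psi)\big)\leqslant-\frac{sd'}{R^2}\psi^{s+1}.
\]
Let $u'=u^k-\gamma_k\nabla_uf(x^k)$. Then $\norm{u'}\geqslant(1-\gamma_k\lambda)\norm{u^k}$, so $\psi(u')\leqslant(1-\gamma_k\lambda)^{-2}\psi(u^k)$.

Put $\omega(\tau)=\E[\psi(u'+\sqrt\tau Z)^s]$, where $Z$ is an independent standard Gaussian vector. The heat equation and Jensen's inequality give $\omega'\leqslant-\frac{sd'}{2R^2}\omega^{1+1/s}$. Equivalently, $(\omega^{-1/s})'\geqslant d'/(2R^2)$. Integrating up to $\tau=\gamma_k^2v_k/d$ proves~\eqref{softmin}.

Now take $s=1$. Write $p_k=\E\psi(u^k)$, $\gamma=\gamma_k$ and $a=\gamma^2v_k/(6R^2)$. Because $\gamma\lambda\leqslant1/7$, we have $(1-\gamma\lambda)^{-2}\leqslant1+3\gamma\lambda$. The map $p\mapsto p/(1+ap)$ is increasing and $1$-Lipschitz on $[0,\infty)$, so~\eqref{softmin} gives
\[
p_{k+1}\leqslant\frac{p_k}{1+ap_k}+3\gamma\lambda p_k=p_k+3\gamma\lambda p_k-\frac{(\gamma p_k)^2}{6R^2/v_k+\gamma^2p_k}.
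\]
By the inequality $b^2/c\geqslant8\lambda b-16\lambda^2c$, the last fraction is at least $4\gamma\lambda p_k-96\lambda^2R^2/v_k$. Hence $p_{k+1}\leqslant p_k-\gamma\lambda p_k+96\lambda^2R^2/v_k$. Summing over $k$ and using~\eqref{budget} proves~\eqref{coldtime}.
\end{proof}

\subsection{A convex objective with error $\Omega(\alpha^2\log^2M)$}
\textbf{Construction.} Set
\[
\lambda=\frac L7,\qquad I=\lfloor\log_{16}M\rfloor,\qquad\varepsilon^2=\eta I\alpha^2,\qquad R=\frac\varepsilon\lambda,\qquad R_j=2^jR.
\]
For large $c_0$ we have $4^I\varepsilon^2\leqslant L\Delta/7$ and $I\leqslant d/2$. Fix a smooth function $S$ that is supported in $[-2,2]$ and satisfies $S(t)=t$ on $[-1,1]$, and let $b=\max|S'|$. Write $x=(y,u)\in\mathbb R^I\times\mathbb R^{d-I}$ and $t_j=y_j/(4^jR)$. Start at $x^0=0$ and define
\[
f(y,u)=\frac{\lambda R_I^2}2A\Big(\frac{\norm u}{R_I}\Big)+\sum_{j=1}^I\lambda R_j^2\Big[A(t_j)-\eta\,\phi\Big(\frac{\norm u}{R_j}\Big)S(t_j)\Big].
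\]

\textbf{Admissibility.} For a direction $(\dot y,\dot u)$, put
\[
\Gamma=\sum_{j:\,|t_j|\leqslant2}4^{-j}\dot y_j^2+\mathbf 1\{\norm u\leqslant2R_I\}\norm{\dot u}^2 .
\]
In this direction, the terms without $\eta$ have second derivative between $\lambda\Gamma/24$ and $\lambda\norm{(\dot y,\dot u)}^2$. At most one index $j$ satisfies $R_j<\norm u<2R_j$. The terms with $\eta$ therefore have second derivative $\mathcal O(\eta\lambda\Gamma)$ in absolute value. For small $\eta$, the function $f$ is convex and $L$-smooth.

The terms with $\eta$ contribute $\mathcal O(\eta\lambda\min\{\norm u,R_I\})$ to $\nabla_uf$. Thus
\begin{equation}\label{gradients}
\frac\lambda4\min\{\norm u,R_I\}\leqslant\norm{\nabla_uf}\leqslant\lambda\min\{\norm u,R_I\},\qquad
\frac{\partial f}{\partial y_j}=\varepsilon\Big[A'(t_j)-\eta\,\phi\Big(\frac{\norm u}{R_j}\Big)S'(t_j)\Big].
\end{equation}
In particular $\norm{\nabla f}^2\leqslant(4^I+4I)\varepsilon^2\leqslant L\Delta$. The terms without $\eta$ are minimized at $0$, so $f(0)-\inf f=\mathcal O(\eta\lambda R_I^2)$, which is at most $\Delta$.

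\textbf{Many coordinates do not get enough time.} Define
\[
\tau_j=\lambda4^{-j}\sum_{k<K}\gamma_k\mathbf 1\{\norm{u^k}<2R_j\}.
\]
Summing a geometric series shows that $\sum_{j\geqslant1}4^{-j}\mathbf 1\{\norm u<2R_j\}\leqslant6\psi(u)$. By~\eqref{coldtime},
\begin{equation}\label{times}
\sum_j\E\tau_j\leqslant6(1+96\eta I).
\end{equation}
Let $\tilde t_j^{\,k}$ follow the same recursion as $t_j^k$, with the same noise but without the term in $\eta$. Its deterministic step $t\mapsto t-\gamma_k\lambda4^{-j}A'(t)$ is odd and $1$-Lipschitz. Consequently $\tilde t_j^{\,K}$ has a symmetric law, and $|t_j^K-\tilde t_j^{\,K}|\leqslant\eta b\tau_j$. By Markov's inequality,
\[
\Pr[t_j^K\leqslant\eta/2]\geqslant\tfrac12-2b\,\E\tau_j .
\]
Let $N$ count the indices $j>I/2$ with $t_j^K\leqslant\eta/2$. By~\eqref{times}, $\E N\geqslant I/4-12b(1+96\eta I)\geqslant I/8$ for small $\eta$ and large $c_0$.

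\textbf{The final gradient.} If $t\leqslant\eta/2$, then $A'(t)-\eta S'(t)\leqslant-\eta/2$. This follows from $S'=1$ when $t\geqslant-1$, and from $A'(t)\leqslant-1/\sqrt2$ when $t<-1$.

If $\norm{u^K}\leqslant2^{I/2}R$, the cutoff in~\eqref{gradients} equals $1$ for all $j>I/2$. Each counted index then contributes at least $\eta^2\varepsilon^2/4$ to $\norm{\nabla f(x^K)}^2$. Otherwise, \eqref{gradients} gives $\norm{\nabla_uf(x^K)}^2\geqslant2^I\varepsilon^2/16$. In both cases $\norm{\nabla f(x^K)}^2\geqslant\eta^2\varepsilon^2N/4$, and so
\[
\E\norm{\nabla f(x^K)}^2\geqslant\frac{\eta^3}{32}I^2\alpha^2=\Omega(\alpha^2\log^2M).
\]

\subsection{A non-convex objective with error $\Omega(\alpha\sqrt{\ell\Delta})$}
\textbf{Construction.} Now let $I=\lfloor\sqrt{\ell\Delta}/\alpha\rfloor\leqslant\sqrt M$. We may assume $I\geqslant60$, since otherwise the previous bound suffices. Set $\lambda=\ell/7$, and define $R$ by $\lambda^2R^2=10^{-4}I\alpha^2$.

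Fix a smooth $8$-periodic function $\zeta\geqslant0$ that has mean $1$ and vanishes on $[0,4]$. The function $S(t)=\int_0^t(\zeta-1)$ is bounded. Split $x=(y,u)$ into two blocks of at least $d/3$ coordinates each, and put $t=A(\norm y/R)$. Define
\[
f(y,u)=\frac{\lambda R^2}2A\Big(\frac{\norm u}R\Big)+\eta\lambda R^2\Big[t+\Big(1-\phi\Big(\frac{\norm u}R\Big)\Big)S(t)\Big],
\]
and start at a point with $u=0$ and $t=16I$. As a function of $t$, this objective is a ramp when $\norm u\leqslant R$. It is a staircase with flat steps when $\norm u\geqslant2R$.

\textbf{Admissibility.} For small $\eta$, the Hessian has norm at most $\lambda\leqslant\ell$. Also $\norm{\nabla f}^2\leqslant\lambda^2R^2\leqslant L\Delta$, and the initial gap is at most $\lambda R^2I\leqslant\Delta$. Both blocks satisfy the hypothesis of Lemma~\ref{cold}. Furthermore,
\begin{equation}\label{large}
\norm{\nabla f}\geqslant\eta\lambda R/2\qquad\text{whenever }t\geqslant2 .
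\end{equation}
Indeed, $\nabla_uf$ is this large if $\norm u\geqslant R$, and $\nabla_yf$ is this large otherwise.

\textbf{A measure of progress.} Let $p=d/12$ and $U=\bigcup_{i=1}^I[8i,8i+1]\subset[8,9I]$. Define
\[
V(t)=\int_U\min\{1,(a/t)^p\}\,\mathrm da .
\]
Then $V(16I)\leqslant I/4$, and $V(t)=I$ for $t\leqslant8$. By Lemma~\ref{cold}, $t^{-p}=\psi(y)^{p/2}$ is superharmonic in $y$. Minima and mixtures preserve this property. Adding isotropic Gaussian noise to $y$ therefore does not increase $V$ in expectation.

The gradient step moves $y$ radially inward and lowers $t$ by at most $\gamma_k\lambda\leqslant1$. Let $a^*(t)$ be the supremum of $U\cap(0,t)$, or $0$ if this set is empty. Then
\[
|V'(t)|=\int_{U\cap(0,t)}\frac{p\,a^p}{t^{p+1}}\,\mathrm da\leqslant\Big(\frac{a^*(t)}t\Big)^{p+1}\leqslant1 .
\]
If $\norm{u^k}<2R$, the gradient step thus increases $V$ by at most $\gamma_k\lambda\leqslant5\gamma_k\lambda\psi(u^k)$.

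Suppose instead that $\norm{u^k}\geqslant2R$, and write $t_k=A(\norm{y^k}/R)$. The gradient step leaves $y$ unchanged unless $t_k\in(8i+4,8i+8)$ for some integer $i\geqslant0$. In that case, every $t$ traversed by the step satisfies $a^*(t)\leqslant\min\{t-2,9I\}$ and $t\geqslant t_k/2$. It follows that $a^*(t)/t\leqslant9I/(9I+2)\leqslant e^{-1/(6I)}$, and
\[
|V'(t)|\leqslant e^{-(p-1)/(6I)}\Big(\frac{18I}{t_k}\Big)^2\leqslant\frac1{t_k^2}=\psi(y^k),
\]
where the second inequality uses $d\geqslant c_0I\log M$.

We add these increments and apply~\eqref{coldtime} to both blocks:
\[
\E V(t_K)\leqslant\frac I4+\lambda\sum_{k<K}\gamma_k\,\E\big[5\psi(u^k)+\psi(y^k)\big]\leqslant\frac I4+6\big(1+96\cdot10^{-4}I\big)\leqslant\frac I2 .
\]
By Markov's inequality, $t_K\geqslant2$ with probability at least $1/2$. Now~\eqref{large} gives $\E\norm{\nabla f(x^K)}^2\geqslant\eta^2\lambda^2R^2/8=\Omega(\alpha\sqrt{\ell\Delta})$. Choosing the worse of the two objectives proves Theorem~\ref{lower}.\qed

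\section{Proof of Theorem~\ref{separation}}\label{appD}
We keep the conventions of Appendix~\ref{appC} and write $T=\gamma K$. Let $\mathcal H_g$ be the Huber function, equal to $Lt^2/2$ for $|t|\leqslant g/L$ and to $g|t|-g^2/(2L)$ otherwise.

\subsection{Constant noise}
The differences $N_i^k-\xi^k$ are independent of the averaged noise, and their law does not depend on $f$. We may therefore regard $\hat x$ as a randomized function of the trajectory~\eqref{dynamics}. Let $v_k=v$, $\theta=\gamma v$ and $\theta_*=\Delta/\sqrt M$. By~\eqref{budget}, $\theta\geqslant\alpha^2T$.

\textbf{Case $\theta<\theta_*$: the run is too short.} Let $x^0=0$ and $g^2=\alpha\sqrt{L\Delta}/8$. Consider the two admissible objectives $\mathcal H_g(x_1-\Delta/(2g))$ and $\mathcal H_g(x_1-\Delta/g)$. Their gradients agree wherever $x_1\leqslant\Delta/(4g)$, and at every point at least one of them has gradient norm $g$.

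The gradient steps move $x_1$ by at most $gT\leqslant\Delta/(8g)$ in total. The accumulated noise in this coordinate has variance at most $\theta T\leqslant\Delta/L$. By Kolmogorov's inequality, it exceeds $\Delta/(8g)$ at some time with probability at most $8/\sqrt M\leqslant1/2$. Under the same noise, the two trajectories thus coincide with probability at least $1/2$. One of the two objectives has expected error at least $g^2/4$.

\textbf{Case $\theta\geqslant\theta_*$: the run is too noisy.} Let $\lambda=L/7$, $R^2=\theta_*/(120\lambda)$ and $\norm{x^0}=3R$. Then $\lambda^2R^2=\alpha\sqrt{L\Delta}/840$. Define
\[
f_0(x)=\frac{\lambda R^2}2A\Big(\frac{\norm x}R\Big),\qquad f_\pm(x)=f_0(x)\pm\eta\lambda R\,x_1\,\phi\Big(\frac{\norm x}R\Big).
\]
For small $\eta$, these objectives are convex and admissible. If $\norm x\leqslant R$, the gradients of $f_+$ and $f_-$ differ by $2\eta\lambda R$. If $\norm x>R$, both have norm at least $\lambda R/4$. So at every point at least one has norm at least $\eta\lambda R$.

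Apply~\eqref{softmin} to $f_0$ with $u=x$ and $s=d/8$. We have $\Lambda_0=10$ and $\Lambda_{k+1}\geqslant(1-2\gamma\lambda)\Lambda_k+20\gamma\lambda$, so $\Lambda_k\geqslant10$ for all $k$. By Markov's inequality, $\Pr[\norm{x^k}<2R]\leqslant2^{-d/8}$ under $f_0$.

The difference $\nabla f_\pm-\nabla f_0$ has norm at most $\lambda R$ and vanishes outside this ball. For the laws $\mathbb P_0$ and $\mathbb P_\pm$ of the trajectories, the chain rule and~\eqref{regime} give
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)\leqslant\frac{Kd}{2v}\lambda^2R^2\,2^{-d/8}\leqslant d\sqrt M\,2^{-d/8}\leqslant\frac1{32}.
\]
For one of the two signs, the event $\norm{\nabla f_\pm(\hat x)}\geqslant\eta\lambda R$ has $\mathbb P_0$-probability at least $1/2$. By Pinsker's inequality, it has $\mathbb P_\pm$-probability at least $3/8$. This proves part (a).

\subsection{Exponential decay}
Here $v_k=v_0e^{-\nu k}$ for some $\nu\geqslant0$. Let $\mathcal E$ be the supremum of $\E\norm{\nabla f(x^K)}^2$ over admissible convex objectives. We may assume $\mathcal E\leqslant\alpha\sqrt{L\Delta}=L\Delta/\sqrt M$.

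For $0<\lambda\leqslant L/7$, let $W_\lambda=\sum_{k<K}(1-\gamma\lambda)^{2(K-1-k)}\gamma^2v_k$. Take $x^0=0$ and $f=\lambda R^2A(\norm x/R)$ with $R^2=\min\{W_\lambda/12,L\Delta/\lambda^2\}$. Then $\norm{\nabla f}^2=\lambda^2R^2(1-\psi)$, and~\eqref{softmin} with $s=1$ gives $\Lambda_K\geqslant2$. Hence $\mathcal E\geqslant\lambda^2R^2/2$. Since $\mathcal E<L\Delta/2$, we obtain
\begin{equation}\label{memory}
\lambda^2W_\lambda\leqslant24\,\mathcal E .
\end{equation}

Next take $f=\mathcal H_g(x_1-\Delta/g)$ with $g^2=4\mathcal E$. Suppose that $T\leqslant\Delta/(2g^2)$. Whenever the accumulated noise in the first coordinate is non-positive, we then have $x_1^K\leqslant\Delta/(2g)$. The error would be at least $g^2/2>\mathcal E$, a contradiction. Therefore
\[
T\geqslant\frac\Delta{8\mathcal E},\qquad K\geqslant LT\geqslant\frac{\sqrt M}8 .
\]

Inequality~\eqref{memory} with $\lambda=1/(2T)$ gives $\sum_kv_k\leqslant384K^2\mathcal E$. Comparing the first and last fifths of the run and using~\eqref{budget}, we find
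\[
\Big(\frac K5\Big)^2e^{\nu K/2}\leqslant\sum_kv_k\sum_k\frac1{v_k}\leqslant384K^2\sqrt M .
\]
Thus $\nu K=\mathcal O(\log M)$. At least $K/(1+\nu K)$ indices satisfy $v_k\leqslant e\,v_{K-1}$, so~\eqref{budget} implies $v_{K-1}=\Omega(\alpha^2K/\log M)$.

Finally, take $\lambda=L/7$. Then $\sum_{i<K}(1-\gamma\lambda)^{2i}\geqslant1/(4\gamma\lambda)$, and~\eqref{memory} yields
\[
24\,\mathcal E\geqslant\frac{\lambda\gamma v_{K-1}}4=\Omega\Big(\frac{L\alpha^2T}{\log M}\Big)=\Omega\Big(\frac{L\Delta\alpha^2}{\mathcal E\log M}\Big).
\]
This proves part (b).\qed

\section{Proof of Proposition~\ref{protocols}}\label{appE}
We use a packing argument as in~\cite{bun}. Let $j_0=\lfloor\sqrt{d\log M/(4n\mu^2)}\rfloor\geqslant1$ and $g=j_0C/J$. Then
\[
\frac{\alpha^2\log M}{64}\leqslant g^2\leqslant\frac{\alpha^2\log M}{16}\leqslant C^2,
\]
so $j_0\leqslant J$. The ball of radius $\Delta/g$ about $x^0$ contains a set $\mathcal Y$ of points at mutual distance at least $2g/L$ with
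\[
\log|\mathcal Y|\geqslant d\log\frac{L\Delta}{2g^2}\geqslant\frac d2\log M .
\]
For $y\in\mathcal Y$, give $j_0$ records at every node the loss $\frac J{j_0}\mathcal H_g(\norm{x-y})$, and give all other records the loss $0$. This problem is convex and satisfies Assumption~\ref{objectives}. Any point with gradient norm below $g$ identifies $y$.

Let $\mathbb P_y$ be the law of the transcript for this problem. Let $\mathbb P_\varnothing$ be its law when all losses are zero, and let $\mathbb P_{y,i}$ be its law when only the losses of node $i$ are set to zero. The likelihood of a transcript is a product of one factor per node, and each factor depends on the data only through that node's records. By Proposition~\ref{gdp},
\[
\mathrm{KL}(\mathbb P_y\,\|\,\mathbb P_\varnothing)=\sum_{i=1}^n\mathrm{KL}(\mathbb P_y\,\|\,\mathbb P_{y,i})\leqslant\frac{nj_0^2\mu^2}2\leqslant\frac d8\log M .
\]
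By Fano's inequality, there is a $y$ for which $\norm{\nabla f(\hat x)}\geqslant g$ with probability at least $1/2$. The error is then at least $g^2/2=\Omega(\alpha^2\log M)$.\qed

\end{document}
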